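# Approximately-convex optimization with known features: a cube-root algorithm and matching lower bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Risteski determined how far a function on the unit ball of $\mathbb R^d$ may be from a 1-Lipschitz convex function if polynomially many evaluations are to minimize it to accuracy $\epsilon$. Up to logarithms, the answer is $\max\{\epsilon^2/\sqrt d,\epsilon/d\}$. The objectives that motivate the question, such as training losses, have more structure: they are sums of terms, each depending on $k$ known linear features.

We show that knowing the features breaks this barrier. A polynomial-time algorithm tolerates an error of $\tilde\Omega(\epsilon^{7/3}/(kd)^{1/3})$, for arbitrary features and possibly discontinuous terms. An information-theoretic lower bound for finite-precision value oracles shows that the maximum of the three rates is optimal for every $k$, up to logarithms. For explicitly given sums of ridge functions that are close to a convex quadratic, the computational threshold is $\epsilon d^{-1/4+o(1)}$, assuming the bipartite planted clique conjecture.

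## 1 Introduction

A simple way for a non-convex objective $\tilde f$ to be tractable is for it to lie within a uniform distance $\Delta$ of a convex function. Li and Risteski [LR16] found the largest $\Delta$ that can be tolerated when $\tilde f$ is a black box. At constant accuracy it is about $d^{-1/2}$.

A training loss comes with more information than a black box, because the optimizer holds the data. The empirical risk of a linear predictor has the form $\sum_i\phi_i(\langle a_i,x\rangle)$ with known $a_i$, whatever the loss function. In a narrow neural network or a graphical model, each term depends on a few known linear forms. We ask how much non-convexity can be tolerated given this information.

Only the *sum* is assumed to be approximately convex. The terms may be discontinuous, far from convex, and much larger than their sum. The features need not be random, incoherent or few. For terms depending on $k$ features, the threshold turns out to be

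$$T_k(\epsilon)=\max\left\{\frac{\epsilon^{7/3}}{(kd)^{1/3}},\ \frac{\epsilon^2}{\sqrt d},\ \frac\epsilon d\right\}.$$

**Theorem** (Algorithmic upper bound, informal). *Given the features and access to values of $\tilde f$, one can minimize $\tilde f$ to accuracy $\epsilon$ in polynomial time whenever $\Delta\le T_k(\epsilon)/\mathrm{polylog}$.*

**Theorem** (Information-theoretic lower bound, informal). *For $\Delta\ge T_k(\epsilon)\cdot\mathrm{polylog}(d)$, the number of finite-precision evaluations needed is superpolynomial in the dimension and the number of features.*

For $k<\epsilon\sqrt d$, the algorithm exceeds the black-box limit by a factor $(\epsilon\sqrt d/k)^{1/3}$, up to logarithms. In particular, for generalized linear models at constant accuracy, $d^{-1/2}$ improves to $d^{-1/3}$.

## 2 Prior work

Among algorithms, [DKS14] analyzed local search for perturbations of smooth convex functions, and [BLNR15] reached $\Delta\asymp\epsilon/d$ by simulated annealing. The closest work to ours is [LR16]. We use its Theorem 3.2, which builds on [BLNR15]: on a ball, a randomized polynomial-time algorithm succeeds whenever $\Delta\le c\max\{\epsilon^2/\sqrt d,\epsilon/d\}$, for an absolute constant $c>0$.

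Lower bounds begin with [SV15]. They were made tight up to logarithms in [LR16], and sharpened and extended to other convex classes in [PPTG23]. The analogous problem for local minima is treated in [JLGJ18]. All of these works allow an unstructured perturbation.

Landscape results for non-convex generalized linear models, such as [MBM18, FSS18], do exploit the form of the objective. They assume regular losses and a statistical model, and they control the error in the gradient. We assume only closeness of values.

Several of our tools are borrowed. Gradient estimation by smoothing follows [FKM05]. Touching a convex function from above by a smooth one is a classical route to differentiability [EL76], and the resulting ascend-then-descend step resembles sharpness-aware minimization [FKMN21]. Lemma 5.2 is a standard decomposition into structured and uncorrelated parts; see [Gow10]. The lower bound uses the hiding scheme of [SV15, LR16], random Fourier features [RR07], and restrictions of polynomials to lines as in [RS96].

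## 3 Overview of results

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\Pi$ denote Euclidean projection. Logarithms are base 2.

**Definition 3.1.** A function $\tilde f:\mathbb B\to\mathbb R$ is *$\Delta$-approximately convex* if $|\tilde f-f|\le\Delta$ on $\mathbb B$ for some convex 1-Lipschitz $f$. An *$\epsilon$-minimizer* is a point $x\in\mathbb B$ with $\tilde f(x)\le\inf\tilde f+\epsilon$.

**Definition 3.2.** Fix unit vectors $a_1,\dots,a_m$, called *features*. A subspace $V$ has *order $k$* if
$$\|\Pi_Vv\|\le\sqrt k\,\max_i|\langle a_i,v\rangle|\quad\text{for all }v\in\mathbb R^d.$$
A function on $\mathbb B$ has *order $k$ and weight $B$* if it is a finite sum $\sum_j\phi_j(\Pi_{V_j}x)$, where each $V_j$ has order $k$, each $\phi_j$ is measurable, and $\sum_j\sup|\phi_j|\le B$.

The span of $k$ orthonormal features has order $k$. Thus sums of ridge functions $\phi_i(\langle a_i,x\rangle)$ have order 1. The training loss of a network with $k_1$ first-layer neurons and $k_2$ other parameters has order $k_1+k_2$. Every bounded measurable function has order $d$ with respect to the coordinate vectors, which recovers the black-box problem.

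The algorithm receives the features, $k$, $B$, $\epsilon$, and an oracle of *precision $\eta$*, that is, a function within $\eta$ of $\tilde f$ on $\mathbb B$. It is not told the $V_j$ or the $\phi_j$. Below, $C$ denotes a sufficiently large absolute constant.

**Theorem 3.1** (Information-theoretic lower bound). *Fix $c\ge1$. Let $d$ be sufficiently large, $1\le k\le d$ and $0<\epsilon\le1/64$. There is a list of $m\le2^{\log^Cd}$ features with the following property.*

*For every randomized algorithm making at most $(md)^c$ queries, there are a function $\tilde f$ and an oracle of precision $\eta$ on which it finds an $\epsilon$-minimizer with probability less than $1/2$. The function has order $k$ and weight $2^{\log^Cd}$, and is $\Delta$-approximately convex with*
$$\Delta\le T_k(\epsilon)\log^Cd.$$
*One may take $\eta=d^{-\log d}$ for every $k$, and $\eta=(md)^{-c}$ when $k\ge\log^Cd$.*

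**Theorem 3.2** (Algorithmic upper bound). *Let $1\le k\le d$, $0<\epsilon<1$, $B\ge2$ and $\Lambda=\lceil C\log(Bd/\epsilon)\rceil$. Suppose $\tilde f$ has order $k$ and weight $B$, and is $\Delta$-approximately convex with*
$$\Delta\le T_k(\epsilon)/(C\Lambda^5).$$
*Given an oracle of precision $(\epsilon/(d\Lambda))^C$, one can find an $\epsilon$-minimizer with probability $0.99$ in time $\mathrm{poly}(m,d,1/\epsilon,\log B)$.*

For $\epsilon\ge d^{-O(1)}$, the oracles of Theorem 3.1 are precise enough for Theorem 3.2, so the two bounds match in the same model.

The next result has a lower bound that holds even when the whole formula for $\tilde f$ is given. It uses the *bipartite planted clique conjecture* [BB20, Conjecture 2.3]. This states that, for polynomially related $m$ and $d$, no polynomial-time test distinguishes a uniform $m\times d$ sign matrix from one with a randomly placed all-ones submatrix of size $o(\sqrt m)\times o(\sqrt d)$.

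**Theorem 3.3** (Approximately quadratic objectives).

*(a) If $f$ is a convex polynomial of degree at most two, Theorem 3.2 holds with $\Delta\le\epsilon/(C\Lambda^2(kd)^{1/4})$.*

*(b) Assume the conjecture, and fix $0<\beta<1/4$ and $0<\epsilon\le1/8$. No polynomial-time algorithm finds $\epsilon$-minimizers of explicitly given one-hidden-layer ReLU networks that are within $\epsilon d^{-1/4+\beta}$ of a 1-Lipschitz linear function on $\mathbb B$.*

### 3.1 Proof techniques

The lower bound hides a direction $b$ in a few of many blocks of coordinates. The vector $b$ consists of signs of a low-degree polynomial on a finite plane, and the features include all possible restrictions to lines. A few correct features estimate $\langle b,x\rangle$ roughly, yet the full list says nothing about $b$. A Taylor expansion turns the rough estimate into an accurate evaluation of a convex function.

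The algorithm smooths $\tilde f$ at scale $\epsilon/\sqrt d$ per coordinate. In the analysis, the direction to the optimum is split into two parts.

- One part has correlation at most $1/M$ with every feature. Along it, the smoothed function is nearly a low-degree polynomial for steps up to $M\epsilon/\sqrt{kd}$, which makes its gradient trustworthy.
- The other is a combination of features with total coefficient $M$. A local *ascent* along the features controls it for steps up to $\epsilon^2/M^2$.

Balancing gives steps of size $h\approx\epsilon^{4/3}/(kd)^{1/3}$, and the tolerated error is about $\epsilon h$.

Both proofs use the following bound. For bounded measurable $\phi$ and a standard Gaussian vector $Z$,
$$\left|\frac{d^l}{dt^l}\,\mathbb E\,\phi(z+tv+\sigma Z)\right|\le\sup|\phi|\,\sqrt{l!}\,\big(\|v\|/\sigma\big)^l.\tag{1}$$
It follows by differentiating the density, since the $l$-th Hermite polynomial has $L^2$ norm $\sqrt{l!}$.

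## 4 Information-theoretic lower bound

We construct a random convex function $f$, a low-order approximation $\tilde f$, and a fixed function $G_0$ that almost agrees with $\tilde f$ at any given point. Throughout, $d$ is large. We rescale the functions at the end.

### 4.1 The convex family

Let $s$ be a multiple of 4 and let $D$ be even, both between $\log^2d$ and a fixed power of $\log d$. Put $S=D^2$, $L=sD$ and $R=\lceil\log d\rceil+1$. Take an integer $\kappa\ge1$, a power of two $q\ge L^{10}$, and a multiple $N\ge L^{10}$ of $S$. Set
$$n=\kappa q^2,\qquad\gamma=L^2/\sqrt{\kappa q},\qquad\text{and assume } sNn\le d.$$

Arrange $sNn$ coordinates into $s$ *groups* $x_i$, each consisting of $N$ *cells* $x_{i,j}\in\mathbb R^n$. The remaining coordinates are ignored. The coordinates of a cell are the points of $\kappa$ disjoint copies of the plane $\mathbb F_q^2$.

For a list $U$ of unit vectors in $\mathbb R^n$, define
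$$\|y\|_U=\sqrt n\,\mathbb E_{u\in U}|\langle u,y\rangle|,\qquad G_i(x)=\gamma\sum_j\|x_{i,j}\|_U,\qquad G=\sum_iG_i.$$

**Lemma 4.1.** *There are such a list $U$ and a list $\Xi$ of vectors in $(\mathbb R^n)^N$ of norm $d^{O(1)}$, both of length $d^{10}$, with these properties.*

1. *For every $y$, $\|y\|_U\le2\|y\|$ and $\Pr_{u\in U}[\sqrt n|\langle u,y\rangle|\ge\|y\|/2]\ge1/6$.*
2. *The function $F_i(x)=\mathbb E_{\xi\in\Xi}\cos\langle\xi,x_i\rangle$ is within $1/d$ of $e^{-G_i(x)}$ on $\mathbb B$.*
3. *Take at most $s^4$ distinct vectors among the $u\in U$ and the normalized blocks $\xi_j/\|\xi_j\|$. Delete the coordinates on at most $s^4$ lines in each plane. The resulting columns have least singular value at least $1/2$.*

*Proof.* Sample the $u$ uniformly from the sphere, and let $c_n=\sqrt n\,\mathbb E|u_1|\le1$. Sample the blocks $\xi_j$ independently from the isotropic Cauchy law with characteristic function $e^{-\gamma c_n\|y\|}$. With high probability all the $\xi$ have norm $d^{O(1)}$.

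Hoeffding's inequality on a net of size $e^{O(d\log d)}$ gives $|\|y\|_U-c_n\|y\||\le d^{-3}\|y\|$ for all $y$. The same argument then gives property 2. By Paley–Zygmund, the event in property 1 has spherical measure at least $3/16$. Slabs have VC dimension $O(n)$, so its empirical frequency is at least $1/6$ for all $y$.

For property 3, the vectors are independent and uniform on the sphere, and the deletion retains at least $0.9n$ coordinates. The standard singular value bound for Gaussian matrices gives failure probability $e^{-\Omega(n)}$ for each choice of vectors and lines. There are $d^{O(\kappa s^4)}=e^{o(n)}$ choices. ∎

Fix these lists. The *secret* consists of the following independent choices.

- Split each group into $S$ equal parts, and *plant* one uniformly random cell in each part.
- For each of the $\kappa$ planes, choose a uniform polynomial $P\in\mathbb F_q[X,Y]$ of degree less than $D$ in each variable. Define the unit vector $b\in\mathbb R^n$ by $b_p=(-1)^{\operatorname{Tr}P(p)}/\sqrt n$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

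Given the secret, a *sample* $\omega$ makes the following independent uniform choices for each group $i$: a planted cell, whose content we call $y_i$; $s^2$ vectors $u$ from $U$; and $s^2$ sets $\ell$, each a union of one affine line from every plane. Put
$$t_i=\langle b,y_i\rangle,\qquad\nu_i=\frac1N+\frac{\gamma\sqrt n}{s^2}\sum_u|\langle u,y_i\rangle|.$$
On $\mathbb B$ we have $|t_i|\le1$ and $1/N\le\nu_i\le d$.

**Construction 4.1.** Let $\alpha=\frac12\sqrt{S/s}$ and let $Z$ be a standard Gaussian vector in $\mathbb R^s$. Define
$$\psi(t,\nu)=-\alpha\,\mathbb E_Z\min_{I\subseteq[s],\,|I|\ge s/2}\ \sum_{i\in I}\Big(\nu_i+t_i+\frac{\nu_iZ_i}{s}\Big),$$
$$\Psi(x)=\mathbb E_\omega\,\psi(t,\nu),\qquad f=6G+e^{\Psi-G}.$$

We will use that $2\alpha s\le L$ and $|\psi|\le d^2$, and the Gaussian tail bound
$$\mathbb E\,(-1/4-Z_i/s)_+\le e^{-s^2/32}.\tag2$$

**Lemma 4.2.** *On $\mathbb B$, we have $|\Psi|\le2/3$, the function $f$ is convex and $(3+12\gamma\sqrt{sN})$-Lipschitz, and $\min f\le0.79$.*

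*Proof.* Cauchy–Schwarz over the $sS$ planted cells gives $\alpha\,\mathbb E\sum_i\|y_i\|\le\|x\|/2$. Also $\mathbb E[\nu_i\mid y_i]=1/N+\gamma\|y_i\|_U$. Hence
$$|\Psi|\le\alpha\,\mathbb E\sum_i(|t_i|+2\nu_i)\le\tfrac12+2\gamma+L/N\le\tfrac23.$$
The same calculation for differences shows that $\Psi$ is 1-Lipschitz. The function $G$ is $2\gamma\sqrt{sN}$-Lipschitz.

Consider
$$\mathbb E_Z\max_{|I|\ge s/2}\Big[\sum_{i\notin I}\nu_i-\sum_{i\in I}(t_i+\nu_i'Z_i/s)\Big].$$
This is convex in $(t,\nu,\nu')$ and nondecreasing in $\nu$. It is even in each $\nu_i'$, and therefore nondecreasing in $\nu'_i\ge0$. Now $t$ is linear in $x$, and $\nu$ is positive and convex. Setting $\nu'=\nu$ shows that $\psi+\alpha\sum_i\nu_i$ is convex in $x$. Since $\alpha/S\le1$, the function $G-\alpha\,\mathbb E\sum_i\nu_i$ is also convex. So $\Psi+G$ is convex.

Because $\Psi-G\le1$,
$$f=\sup_{0<\lambda\le e}\big[\lambda(\Psi+G)+(6-2\lambda)G+\lambda-\lambda\ln\lambda\big].$$
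Each function in brackets is convex and has the claimed Lipschitz bound.

Finally, let $w$ be the unit vector equal to $b/\sqrt{sS}$ in every planted cell and zero elsewhere. At $w$, every $t_i$ equals $1/\sqrt{sS}$, so (2) gives $\Psi(w)\le-1/4+o(1)$. Also $G(w)\le2\gamma L=o(1)$. Thus $f(w)\le e^{-1/4}+o(1)$. ∎

### 4.2 The low-order approximation

Let $\hat t_i$ be the lower median of the $s^2$ numbers $q\sum_{p\in\ell}b_p(y_i)_p$, clipped to $[-1,1]$. Call $\omega$ *accurate* at $x$ if, for all $i$,
$$\nu_i\ge\gamma\|y_i\|/16\qquad\text{and}\qquad|\hat t_i-t_i|\le\nu_i/(4s^{3/2}).$$

**Lemma 4.3.** *For every secret and every $x\in\mathbb B$, the sample is accurate with probability at least $1-2se^{-s^2/300}$.*

*Proof.* By Lemma 4.1 and Hoeffding's inequality, except with probability $e^{-s^2/300}$, at least an eighth of the chosen $u$ satisfy $\sqrt n|\langle u,y_i\rangle|\ge\|y_i\|/2$. This gives the first condition.

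A random line contains a given point with probability $1/q$, and two given points with probability $1/(q^2+q)$. The covariance matrix of its indicator vector therefore has norm at most $1/q$. Each of the $s^2$ estimates thus has mean $t_i$ and variance at most $\|y_i\|^2/(\kappa q)$. By Chebyshev and Hoeffding, $|\hat t_i-t_i|\le2\|y_i\|/\sqrt{\kappa q}$ except with probability $e^{-s^2/8}$. The second condition follows from the first, since $L^2\ge128s^{3/2}$. ∎

**Construction 4.2.** Let $\tau=2^{16}/N$, and let $\nu_*$ be the $(s/2)$-th smallest $\nu_i$. Define the gate
$$\chi=\min\Big\{1,\ \big(\max\{\nu_*/\tau,\ 4\max_i|\hat t_i|/\nu_i\}-1\big)_+\Big\}.$$
Let $\mathcal T$ be the Taylor polynomial of $\psi(\cdot,\nu)$ of degree $R-1$, centered at $\hat t$ and evaluated at $t$. With $F=\prod_iF_i$, define
$$\tilde\Psi=\mathbb E_\omega[\chi\mathcal T],\qquad\tilde f=6G+F\sum_{l=0}^{R-1}\frac{\tilde\Psi^l}{l!},\qquad G_0=6G+F.$$

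The function $G_0$ does not depend on the secret. Since $|F-e^{-G}|\le s/d$, we have $G_0\ge1-o(1)$.

**Lemma 4.4.** *On $\mathbb B$, $|\tilde\Psi|\le1$ and $|\tilde f-f|=O(L/N)$.*

*Proof.* The function $\psi(\cdot,\nu)$ is a Gaussian smoothing, with standard deviations $\nu_i/s$, of a function whose derivative along $t-\hat t$ is at most $2\alpha s\le L$ in absolute value. Apply (1) to this derivative after rescaling the coordinates. Taylor's theorem gives
$$|\mathcal T-\psi|\le L\varrho^{R-1},\qquad\varrho=s\Big(\sum_i(t_i-\hat t_i)^2/\nu_i^2\Big)^{1/2}.$$
For accurate samples $\varrho\le1/4$, so the error is at most $1/d$. For all samples $\varrho\le d^2$. Since $s\ge\log^2d$, Lemma 4.3 yields
$$\mathbb E_\omega\big[(|\mathcal T|+|\psi|)\mathbf 1_{\text{not accurate}}\big]\le2^{-s}.\tag3$$

Suppose $\omega$ is accurate and $\chi<1$. Then $|t_i|\le3\nu_i/4$ for all $i$, and $\nu_*\le2\tau$. Taking $I$ to index the $s/2$ smallest $\nu_i$ gives $\psi\ge-L\tau$. In the other direction, (2) gives $\psi\le\alpha sd\,e^{-s^2/32}\le L\tau$.

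Together these show $|\tilde\Psi-\Psi|=O(L/N)$, and in particular $|\tilde\Psi|\le1$. Truncating the exponential series and replacing $e^{-G}$ by $F$ cost a further $O(s/d)$. ∎

The features are the following vectors, none of which depends on the secret:

- the coordinate vectors;
- each $u\in U$, placed in each cell;
- each $\xi/\|\xi\|$, placed in each group;
- in each cell and plane, the *line vectors* $q^{-1/2}\sum_{p\in\ell}(-1)^{\operatorname{Tr}Q(p)}e_p$, for every line $\ell$ and every polynomial $Q$ of degree at most $2D$ on it.

Their number is $m_0=d^{O(D)}$.

**Lemma 4.5.** *The function $\tilde f$ is a finite sum of terms, each depending on at most $\kappa s^4$ features whose span has order $25s^8\kappa$. The sup norms and Lipschitz constants of the terms sum to $2^{O(\log^3d)}$.*

*Proof.* The function $G$ is already a sum of ridge functions. In the rest of $\tilde f$, expand all products and averages, and expand each $t_i$ into coordinates. A resulting term involves one $\xi$ per group and at most $R$ samples. Each sample contributes $s^3$ vectors $u$, $\kappa s^3$ line vectors, and at most $R$ coordinates. The total is at most $\kappa s^4$.

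The functions $\chi,\hat t,\nu$ and $\cos\langle\xi,x_i\rangle$ are bounded and Lipschitz with constants $d^{O(1)}$. By differentiating the Gaussian density, the Taylor coefficients and their Lipschitz constants are $d^{O(R)}$. Each $\mathcal T$ expands into $d^{O(R)}$ monomials, and averaging does not increase these sums of norms. This gives the bound $d^{O(R^2)}$.

It remains to bound the order. Write a unit vector in the span of a term's distinct features as $z_1+z_2$. Here $z_1$ combines the $u$ and $\xi$ features, with coefficients $\lambda_1$, and $z_2$ combines line and coordinate vectors, with coefficients $\lambda_2$.

The support of $z_2$ is covered by at most $s^4$ lines in each plane of each cell. Delete these lines, apply property 3 in each cell, and sum the squares. This gives $\|\lambda_1\|\le2$. As $\lambda_1$ has at most $s^4$ entries, $\|z_1\|\le2s^2$.

The features in $z_2$ have a block-diagonal Gram matrix with blocks of size at most $s^4$. Each line carries only the signs of $b$, so the off-diagonal entries are at most $q^{-1/2}$ in absolute value. Hence $\|\lambda_2\|\le2\|z_2\|\le2+4s^2$.

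The full coefficient vector therefore has $\ell_1$ norm at most $5s^2\sqrt{\kappa s^4}$. Thus $\langle z_1+z_2,v\rangle\le5s^4\sqrt\kappa\max_i|\langle a_i,v\rangle|$ for every $v$, as required. ∎

### 4.3 Hiding the secret

**Lemma 4.6.** *For each fixed $x\in\mathbb B$, with probability $1-2^{-\Omega(D^2)}$ over the secret,*
$$|\tilde f(x)-G_0(x)|\le2^{1-s/4}.$$

*Proof.* Since $|\tilde f-G_0|\le2|F||\tilde\Psi|$ and $|F|,|\tilde\Psi|\le1$, it suffices to bound one of these factors by $2^{-s/4}$. Call group $i$ *light* if $G_i(x)\le1$. Any other group has $|F_i|\le1/2$, so we may assume that more than $3s/4$ groups are light.

*The direction is hidden.* Fix a vector $y$ on one plane. Let $X_a$ be the sum of $(-1)^{\operatorname{Tr}P(p)}y_p$ over the row $\{a\}\times\mathbb F_q$, and let $y^a$ be the restriction of $y$ to that row. The signs in a row are $D$-wise independent, so $\mathbb EX_a^D\le D^{D/2}\|y^a\|^D$. Thus $|X_a|>2\sqrt D\|y^a\|$ with probability at most $2^{-D}$.

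Any $D$ rows are independent. Except with probability $(q2^{-D})^D\le2^{-D^2/2}$, fewer than $D$ rows are exceptional in this sense. Exceptional rows still satisfy $|X_a|\le\sqrt q\|y^a\|$, so Cauchy–Schwarz gives $|\sum_aX_a|\le3\sqrt{Dq}\|y\|$.

These sums are independent and symmetric across the $\kappa$ planes. Apply Hoeffding's inequality to their truncations, and take a union bound over cells. With probability $1-2^{-\Omega(D^2)}$,
$$|\langle b,x_{i,j}\rangle|\le\frac{3D^{3/2}}{\sqrt{\kappa q}}\|x_{i,j}\|\le\frac{\gamma}{128}\|x_{i,j}\|\quad\text{for all }i,j.$$
In that case every accurate sample has $|\hat t_i|\le\nu_i/4$ for all $i$.

*The cells are hidden.* In a light group, at most $N/256$ cells have $\gamma\|x_{i,j}\|_U>256/N$. By Chernoff's bound, except with probability $se^{-S/768}$, every light group has at most $S/128$ such cells planted.

Fix a secret with both properties. Markov's inequality gives $\Pr_\omega[\nu_i>\tau]\le1/64$, independently for the light groups. If $\nu_*>\tau$, this event occurs in at least $s/4$ light groups, which has probability at most $2^s64^{-s/4}=2^{-s/2}$. All other accurate samples have $\chi=0$. By (3),
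$$|\tilde\Psi(x)|\le(d^2+1)2^{-s/2}+2^{-s}\le2^{-s/4}.\qquad∎$$

### 4.4 Putting the pieces together

*Proof of Theorem 3.1.* Let $A=\epsilon/T_k(\epsilon)$ and $\mu=\max\{1,\epsilon^2A\}$. The definition of $T_k$ gives $A\ge d^{1/3}$ and $A\max\{\mu,\mu^2/k\}\le d$. Given $s$ and $D$, choose
$$\kappa=\max\{1,\lfloor\min(\mu,k/(25s^8))\rfloor\}.$$
Let $q$ be the power of two in $[L^{10}\mu/\kappa,\,2L^{10}\mu/\kappa)$, and let $N$ be the largest multiple of $S$ not exceeding $A/L^{30}$. Then $n\le L^{29}d/A$, and all the assumptions of Section 4.1 hold.

We have $\epsilon^2\gamma^2sN\le L^{-5}$, so $10\epsilon f$ is 1-Lipschitz. By Lemma 4.4, $10\epsilon\tilde f$ is approximately convex with error $O(L^{31})T_k(\epsilon)$.

*Case 1: large $k$.* Take $D=2\lceil\log^2d\rceil$ and $s=D^2$, and suppose $k\ge25s^8$. By Lemma 4.5, $\tilde f$ has order $k$ with $m=m_0$. Here $\log(md)=O(\log^3d)=o(D^2)$, and $2^{2-s/4}$ is smaller than both stated values of $\eta$.

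*Case 2: smaller $k$.* Now $T_1\le T_k\cdot\mathrm{polylog}(d)$, so it suffices to treat $k=1$. Take $s=4\lceil\log^3d\rceil$ and $D=s^5$. Then $\kappa=1$.

Fix an orthonormal basis for the span of every tuple of at most $s^4$ features. Each term of Lemma 4.5 is a Lipschitz function in one such basis. Extend it to the cube, make it periodic by reflection, and take its Fejér mean of degree $2^{O(s)}$ in each variable. The total error over all terms is at most $2^{-s}$.

Replace $\tilde f$ by the sum of these trigonometric polynomials. It has order 1 and weight $2^{\mathrm{polylog}(d)}$, with the normalized frequencies as features. The list of all possible frequencies is independent of the secret and has length $m\le(m_02^{O(s)})^{s^4}$. Again $\log(md)=o(D^2)$, and $2^{2-s/4}\le d^{-\log d}$.

*Conclusion in both cases.* Let the oracle return $10\epsilon G_0(x)$ when $|\tilde f(x)-G_0(x)|\le2^{2-s/4}$, and $10\epsilon\tilde f(x)$ otherwise. It has precision $\eta$ for the objective $10\epsilon\tilde f$.

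Fix the algorithm's randomness and run it against $10\epsilon G_0$. Its queries and output do not depend on the secret. By Lemma 4.6, with probability $1-((md)^c+1)2^{-\Omega(D^2)}=1-o(1)$, all of these points fall under the oracle's first rule. The real run is then identical, and its output has $\tilde f\ge0.99$, whereas $\min\tilde f\le0.8$. After scaling, the gap exceeds $\epsilon$. Averaging over the randomness gives a secret on which the algorithm fails with probability $1-o(1)$. ∎

### 4.5 Explicit objectives

*Proof of Theorem 3.3(b).* Take $m=d^7$ and a planted submatrix of size $d^3\times k'$, where $k'=\lceil d^{1/2-\beta}\rceil$. Let $a_i$ be the rows divided by $\sqrt d$. Put $\lambda=\sqrt{k'/d}$, $\theta=(\log d)/\sqrt d$, and
$$\tilde f(x)=\frac{4\epsilon}{\lambda d^3}\sum_{i=1}^m\Big[(\langle a_i,x\rangle-\theta)_+-(-\langle a_i,x\rangle-\theta)_+\Big].$$

With high probability, every $x\in\mathbb B$ has $|\langle a_i,x\rangle|>\theta$ for fewer than $d$ unplanted rows. Indeed, a union bound over a $\theta/2$-net bounds the failure probability by $d^{O(d)}m^d(2e^{-\log^2d/8})^d=o(1)$. The unplanted rows therefore contribute at most $\epsilon/d$. In the null case, $|\tilde f|\le\epsilon/d$ everywhere.

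In the planted case, the mean $\bar a$ of the planted rows has norm $(1+o(1))\lambda$ with high probability. Each bracket is within $\theta$ of $\langle a_i,x\rangle$. So $\tilde f$ is within
$$4\epsilon\theta/\lambda+\epsilon/d\le\epsilon d^{-1/4+\beta}$$
of the 1-Lipschitz function $4\epsilon\langle\bar a,x\rangle/\lambda$. An $\epsilon$-minimizer then has value below $-2\epsilon$. Running the minimizer repeatedly, and evaluating its outputs, distinguishes the two cases. ∎

## 5 Algorithmic upper bound

The last two terms of $T_k$ are covered by [LR16, Theorem 3.2], with the oracle error absorbed into $\Delta$. We treat the first. Set
$$r=\frac\epsilon{16},\quad\sigma=\frac r{\sqrt d+\sqrt{2\Lambda}},\quad h=\Big(\frac{r\sigma}{2\sqrt k}\Big)^{2/3},\quad M=\frac r{\sqrt h},\quad\delta=\frac{rh}{64\Lambda^4},$$
$$h_0=\frac{r\sigma^2}{2\sqrt d},\qquad\zeta=\min\{\delta,\ h_0^2/\sigma^2\},\qquad\mathcal K=(1-5r)\mathbb B.$$
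Then $h\le r/2$ and $hM\le r$. For large $C$, the hypotheses give $\Delta\le\delta/2$, and both $\eta$ and $B2^{-\Lambda/2}$ are at most $\zeta/100$.

Extend each $\phi_j$ by zero outside the unit ball of $V_j$, so that $\tilde f$ is defined on $\mathbb R^d$. Put
$$g(y)=\mathbb E\,\tilde f(y+\sigma Z),\qquad\bar f(y)=\mathbb E\big[f(y+\sigma Z)\ \big|\ \sigma\|Z\|\le r\big].$$
The conditioning event fails with probability at most $e^{-\Lambda}$. On $(1-r)\mathbb B$, the function $\bar f$ is convex and 1-Lipschitz, and
$$f\le\bar f\le f+r,\qquad|g-\bar f|\le\delta,\qquad|\partial_l^2g|\le\sigma^{-2}.\tag4$$
The last bound follows by Cauchy–Schwarz from
$$\sigma^2\partial_l^2g(y)=\mathbb E[(\tilde f(y+\sigma Z)-\tilde f(y))(Z_l^2-1)].$$

We estimate $g$ by averaging oracle values over the conditioned Gaussian. Polynomially many queries, all inside $\mathbb B$, give accuracy $\zeta/8$ with any desired inverse-polynomial failure probability.

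---

**Algorithm 1** Smoothed descent with ascent along features

1. Set $x_1=0$.
2. For $t=1,\dots,\lceil9/r^2\rceil$:
   - Let $H(y)=g(y)-\|y-x_t\|^2/(2r)$, and start at $y=x_t$.
   - While some $z\in\{\pm hMa_i\}_{i\le m}\cup\{\pm h_0e_l\}_{l\le d}$ has estimated gain $H(y+z)-H(y)\ge\zeta/2$, replace $y$ by $y+z$.
   - Set $p_t=(y-x_t)/r$ and $x_{t+1}=\Pi_{\mathcal K}(x_t-rp_t/9)$.
3. Output the average $\bar x$ of $x_1,\dots,x_{\lceil 9/r^2\rceil}$.

---

**Lemma 5.1** (Main lemma). *Suppose all estimates are accurate. Each ascent makes at most $4r/\zeta$ moves, $\|p_t\|\le3$, and*
$$\bar f(x^*)\ge\bar f(x_t)+\langle p_t,x^*-x_t\rangle-8r\quad\text{for every }x^*\in\mathcal K.$$

*Proof of Theorem 3.2.* By the lemma, only polynomially many estimates are needed, so we can make them all accurate with probability $0.99$. Telescoping $\|x_t-x^*\|^2$ shows that the average of $\langle p_t,x_t-x^*\rangle$ is at most $r$. Therefore $\bar f(\bar x)\le\bar f(x^*)+9r$.

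Take $x^*$ to be $1-5r$ times a minimizer of $f$. By (4), $f(\bar x)\le\min f+15r$. Hence $\tilde f(\bar x)\le\inf\tilde f+15r+2\Delta\le\inf\tilde f+\epsilon$. ∎

### 5.1 Proof of the main lemma

**Lemma 5.2.** *Every $w$ with $\|w\|\le2$ can be written as $u+v$, where $u\in M\operatorname{conv}\{\pm a_i\}$, $\|v\|\le2$ and $\max_i|\langle a_i,v\rangle|\le1/M$.*

*Proof.* Let $v$ be the projection of $w$ onto $\{v:\max_i|\langle a_i,v\rangle|\le1/M\}$. This set contains 0, so $\|v\|\le2$. By the optimality conditions, $u=w-v=\sum_ic_ia_i$ with $c_i\langle a_i,v\rangle=|c_i|/M$. Thus $\|c\|_1/M=\langle u,v\rangle\le\|w\|^2/4\le1$. ∎

The next lemma says that an approximately convex polynomial nearly lies above its tangent. The error does not depend on the size of the polynomial.

**Lemma 5.3.** *If a polynomial $P$ of degree at most $\Lambda$ is within $\delta'$ of a convex function on $[0,1]$, then*
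$$P(1)\ge P(0)+P'(0)-6\Lambda^4\delta'.$$

*Proof.* Subtract an affine function so that $P(0)=P(1)=0$, and let $W=-\min_{[0,1]}P$. Approximate convexity gives $P\le2\delta'$. Applied between a minimizer and an endpoint, it also gives $P(t)\le-Wt+2\delta'$ for $t\le1/2$.

Markov's polynomial inequality, used twice, gives $|P''|\le4\Lambda^4(W+2\delta')$. At $t=1/(2\Lambda^4)$,
$$tP'(0)\le P(t)+2\Lambda^4(W+2\delta')t^2\le2\delta'+2\delta't.$$
So $P'(0)\le6\Lambda^4\delta'$. ∎

*Proof of Lemma 5.1.* Write $x=x_t$ and $p=p_t$. If $\rho=\|y-x\|\le4r$, then (4) gives
$$H(y)-H(x)\le\rho-\rho^2/(2r)+2\delta.$$
The right side is at most $r$, and is negative for $\rho>3r$. Each move has length at most $r$, and each accepted move gains at least $\zeta/4$. By induction, the ascent stays within $3r$ of $x$ and makes at most $4r/\zeta$ moves. In particular $\|p\|\le3$.

At the final point $y$, no move gains more than $\zeta$. Since $|\partial_l^2H|\le2/\sigma^2$, the coordinate moves give $|\partial_lH(y)|\le\zeta/h_0+h_0/\sigma^2\le r/\sqrt d$. Thus
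$$\|\nabla g(y)-p\|\le r.\tag5$$
Split $x^*-y=u+v$ by Lemma 5.2, and let $h'=h/(1+h)$.

*An upper bound along $u$.* For $z=\pm hMa_i$ we have $\|z\|^2=hr^2$. The stopping condition and (4) give
$$\bar f(y+z)\le g(y)+\langle p,z\rangle+hr/2+2\delta.$$
Since $\bar f$ is convex, this extends to the convex hull of these moves. In particular,
$$\bar f(y-hu)\le g(y)-h\langle p,u\rangle+hr/2+2\delta.\tag6$$

*A lower bound along $v$.* Every $V_j$ satisfies
$$h'\|\Pi_{V_j}v\|/\sigma\le h\sqrt k/(M\sigma)=1/2.$$
Applying (1) term by term, the $l$-th derivative of $t\mapsto g(y+th'v)$ is at most $B\sqrt{l!}\,2^{-l}$ in absolute value. Its Taylor polynomial of degree $\Lambda$ at 0 therefore has error at most $B2^{-\Lambda}\le\delta$ on $[0,1]$. This polynomial is within $2\delta$ of the convex function $\bar f(y+th'v)$. Lemma 5.3 and (5) give
$$\bar f(y+h'v)\ge g(y)+h'\langle p,v\rangle-2rh'-14\Lambda^4\delta.\tag7$$

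*Combining the two.* Since $(1-h')h=h'$,
$$y+h'v=h'x^*+(1-h')(y-hu).$$
By convexity, (6) and (7),
$$\bar f(x^*)\ge g(y)+\langle p,x^*-y\rangle-\frac{5r}2-\frac{16\Lambda^4\delta}{h'}\ge g(y)+\langle p,x^*-y\rangle-3r.$$
Finally,
$$g(y)+\langle p,x-y\rangle=H(y)-\frac{\|y-x\|^2}{2r}\ge g(x)-\frac{9r}2\ge\bar f(x)-5r.$$
The last two displays prove the lemma. ∎

### 5.2 Approximately quadratic objectives

*Proof of Theorem 3.3(a).* Take $\Delta$ equal to its stated bound, and define $\sigma,g,\bar f$ as above with $r=1/4$. Now $\bar f-f$ is constant, and $|g-\bar f|\le2\Delta$ on $\frac34\mathbb B$.

Fix $y$ with $\|y\|\le1/4$. The difference $D_i$ of the oracle values at $y+a_i/2$ and $y-a_i/2$ is within $4\Delta$ of $\langle\nabla f(y),a_i\rangle$. Let $p$ be the projection of $\nabla g(y)$ onto
$$\{p:\ |\langle p,a_i\rangle-D_i|\le4\Delta\text{ for all }i\},$$
and let $v=p-\nabla f(y)$. This set contains $\nabla f(y)$, so
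$$\max_i|\langle a_i,v\rangle|\le8\Delta,\qquad\|v\|^2\le\langle v,\nabla g(y)-\nabla f(y)\rangle.$$

Put $h=\min\{\sigma/(16\Delta\sqrt k),\,1/(2\|v\|)\}$. By (1), the function $t\mapsto(g-\bar f)(y+thv)$ is within $\Delta$ of its degree-$\Lambda$ Taylor polynomial on $[0,1]$. That polynomial is bounded by $3\Delta$, so Markov's polynomial inequality gives $h\|v\|^2\le6\Lambda^2\Delta$. For either value of $h$,
$$\|v\|=O\big(\Lambda^2(kd)^{1/4}\Delta\big)\le\epsilon/200.$$

We estimate $\nabla g(y)=\mathbb E[(\tilde f(y+\sigma Z)-\tilde f(y))Z]/\sigma$ to accuracy $\epsilon/200$ by sampling. Projection does not increase this error. Since $\nabla f(x)=4\nabla f(x/4)-3\nabla f(0)$, we obtain $\nabla f(x)$ within $\epsilon/10$ at every $x\in\mathbb B$. Projected gradient descent with these estimates finds an $\epsilon$-minimizer in $O(\epsilon^{-2})$ steps. ∎

## 6 Discussion and open problems

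### 6.1 Other scales and domains

For a ball of radius $\rho$ and Lipschitz constant $\lambda$, rescaling turns the threshold into $\lambda\rho\,T_k(\epsilon/(\lambda\rho))$.

Lemma 5.1 uses only that the domain has diameter at most 2 and contains $\mathcal K+5r\mathbb B$. On any such domain, given projections onto $\mathcal K$, the method competes with the best point of $\mathcal K$ at the cube-root rate. We have not determined what happens near the boundary of a general body.

### 6.2 Limits of the lower bounds

Theorem 3.1 uses quasi-polynomially many features and an oracle of finite precision. For small $k$, that precision is finer than any inverse polynomial in $d$, but not in $m$. The theorem also does not cover algorithms that can inspect the individual terms.

For explicitly given sums of ridge functions at constant accuracy, Theorems 3.2 and 3.3 place the computational threshold between $d^{-1/3}$ and, conditionally, $d^{-1/4}$. The exponent $1/4$ is correct when the underlying function is quadratic. Whether $1/3$ is correct for explicit objectives near a general convex function remains open.

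## References

[BB20] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT 2020. arXiv:2005.08099.

[BLNR15] A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing: optimization of approximately convex functions. COLT 2015.

[DKS14] M. Dyer, R. Kannan, L. Stougie. A simple randomised algorithm for convex optimisation. Mathematical Programming, 2014.

[EL76] I. Ekeland, G. Lebourg. Generic Fréchet-differentiability and perturbed optimization problems in Banach spaces. Transactions of the AMS, 1976.

[FKM05] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA 2005.

[FKMN21] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR 2021.

[FSS18] D. Foster, A. Sekhari, K. Sridharan. Uniform convergence of gradients for non-convex learning and optimization. NeurIPS 2018.

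[Gow10] W. T. Gowers. Decompositions, approximate structure, transference, and the Hahn–Banach theorem. Bulletin of the LMS, 2010.

[JLGJ18] C. Jin, L. Liu, R. Ge, M. Jordan. On the local minima of the empirical risk. NeurIPS 2018.

[LR16] Y. Li, A. Risteski. Algorithms and matching lower bounds for approximately-convex optimization. NIPS 2016.

[MBM18] S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Annals of Statistics, 2018.

[PPTG23] D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.

[RR07] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS 2007.

[RS96] R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. SIAM Journal on Computing, 1996.

[SV15] Y. Singer, J. Vondrák. Information-theoretic lower bounds for convex optimization with erroneous oracles. NIPS 2015.
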